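\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{protocol}{Protocol}
\newtheorem{remark}{Remark}
\newcommand{\mL}{\mathcal L}
\newcommand{\mX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\law}{\operatorname{law}}

\begin{document}
\title{Distributed Optimization using Trust over Time-Varying Directed Graphs:\\
Worst-Case Limits on Rounds and Message Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a fixed directed graph with $n$ agents, stochastic trust values with bias $\gamma$ allow any number of malicious agents to be excluded after $O(\gamma^{-2}\log n)$ observations per link. In this work, we ask how much of this speed survives when the graph changes. We consider worst-case graph sequences, fixed in advance, in which the legitimate agents can reach one another within any $D$ rounds. We assume that $1/n\le\gamma\le1/8$ and that nothing is secret from the attacker. If messages have polynomially many bits and $D$ exceeds a suitable multiple of $\log n$, we prove that every algorithm needs $\Omega(nD/(\gamma^2\log n))$ rounds to reach even constant accuracy. A protocol with $O(n\log n)$-bit messages is within a factor $O(\log^2n)$ of this bound. With messages of $n^{O(D)}$ bits and exponential local computation, $O(D\gamma^{-2}\log^2n)$ rounds suffice, provided the attacker cannot foresee trust values. This is optimal up to a constant when $D\ge n^{\Omega(1)}$ and $\gamma\ge n^{-1/4}$. If the attacker can foresee trust values, the first lower bound holds for messages of any length.
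\end{abstract}

\section{Introduction}
We study the minimization of a sum of strongly convex functions by a network in which an unknown set of agents is malicious. In cyber-physical systems, a receiver can often extract from each transmission a noisy indication of whether the sender is legitimate~\cite{gil17,tro}. Day\i, Akg\"un, Gil, Yemini and Nedi\'c~\cite{rp3} use these trust values in the Resilient Projected Push-Pull (RP3) algorithm. It converges geometrically in expectation on a fixed directed graph, with no bound on the number of malicious agents. Apart from a delay that depends on the graph, the time it spends learning whom to trust is logarithmic in the network size.

RP3 is built on a method designed for time-varying graphs~\cite{ppp}, and its intended users include mobile robots. It is therefore natural to ask whether its guarantee extends to changing graphs. There is reason to expect so. Suppose that the legitimate agents can reach one another within any $D$ rounds, and call $D$ consecutive rounds a \emph{window}. Every legitimate agent is then observed by another in every window. After logarithmically many windows, the network as a whole has enough evidence to identify them all.

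The difficulty is to deliver this evidence. A link may be new each time it is used, so reports travel through relays that have not yet been verified. We show that the cost of this difficulty depends sharply on the message length. For a constant trust bias, the worst case requires nearly $n$ windows when messages have polynomial length and $D$ is a large enough multiple of $\log n$. It requires only $O(\log^2n)$ windows when messages may be exponentially long in $D$.

Our contributions are listed below. They concern graph sequences fixed in advance, a trust bias $1/n\le\gamma\le1/8$, and an attacker who sees the legitimate agents' data and messages.
\begin{enumerate}
\item We prove that every algorithm with polynomial-length messages needs $\Omega(nD/(\gamma^2\log n))$ rounds, once $D$ exceeds a suitable multiple of $\log n$ (Theorem~\ref{thm:short} and Corollary~\ref{cor:short}). This holds for scalar average consensus with constant accuracy, a known graph sequence, and at most $n/4$ malicious agents. A protocol with $O(n\log n)$-bit messages matches the bound up to $O(\log^2n)$ (Theorem~\ref{thm:vouch}).
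\item We give a protocol that takes $O(D\gamma^{-2}\log^2n)$ rounds against any attacker who cannot foresee trust values (Theorem~\ref{thm:cross}). It uses messages of $n^{O(D)}$ bits and exponential computation. For $102\le D\le n^{1/3}$ and large $n$, messages of $n^{\Omega(D)}$ bits are necessary for this speed.
\item We show that the second logarithm is necessary when $D\ge n^{\Omega(1)}$ and $\gamma\ge n^{-1/4}$ (Theorem~\ref{thm:log}). We also show that an attacker with foresight forces $\Omega(nD/(\gamma^2\log n))$ rounds for every $D\ge5$ and every message length (Theorem~\ref{thm:future}).
\end{enumerate}
Both protocols yield geometric convergence in expectation over compact constraint sets (Corollary~\ref{cor:rate}).

\section{Related Works}
Trust values have been used for consensus~\cite{tro}, optimization~\cite{yem,rp3}, learning over directed graphs~\cite{l4dc}, and the detection of intermittent attacks~\cite{dyn}. These analyses accumulate observations on links that are used repeatedly. The closest work on changing graphs is Dynamic Crowd Vetting~\cite{dcv}, which extends~\cite{crowd} and speeds up detection among randomly moving robots by sharing the opinions of trusted neighbors. Our short-message protocol uses the same idea of second-hand evidence. Trust-based screening of changing neighborhoods also appears in federated learning~\cite{vai}, and error exponents for testing under authenticated Byzantine communication are studied in~\cite{mal}. We are not aware of earlier lower bounds that relate learning time to message length in the stochastic trust model.

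Worst-case dynamic networks are studied in~\cite{klo}. Without trust values, reliable communication requires every cut to be large compared with the number of faults, on both fixed~\cite{dolev} and changing~\cite{mtd} graphs. The nested messages of our long-message protocol go back to~\cite{psl}. For classical Byzantine agreement, they can be replaced by polynomial messages with no loss in rounds~\cite{gm}. Our results rule out such a replacement here. A linear lower bound for noisy rumor spreading is proved in~\cite{bnfk}, in a model where interactions are anonymous. In our model, every sender is identified and every link is noiseless.

Our attacks use the simulation technique of Fischer, Lynch and Merritt~\cite{flm}. The information inequality in Theorem~\ref{thm:short} is the one used for the index function in communication complexity~\cite{bjks}. The update in Theorem~\ref{thm:cross} is a multiplicative weights step with fixed-share smoothing~\cite{hw}. We apply it separately at each node of a tree, as is done in counterfactual regret minimization~\cite{cfr}.

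\section{Problem Formulation}
\subsection{Notation}
We write $[q]=\{1,\dots,q\}$, and $v_{\le a}$ for the prefix of length $a$ of a word $v$. Total variation distance is denoted by $\TV$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

\subsection{Problem Setup}
There are $n\ge8$ agents with identities in $[n]$. An unknown subset $\mL$ is legitimate, and the others are malicious. Each legitimate agent $i$ maintains an estimate $x_i[k]$ of
\[
x^*=\arg\min_{x\in\mX}\ \frac1{|\mL|}\sum_{i\in\mL}f_i(x),
\]
where $f_i$ is initially known to no other legitimate agent.

\begin{assumption}[Costs]\label{as:cost}
Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. The set $\mX\subset\mathbb R^d$ is nonempty, compact and convex, with diameter $\Delta$.
\end{assumption}

Communication follows a sequence $G_1,G_2,\dots$ of directed graphs on $[n]$, fixed in advance. In round $k$, a message of $B$ bits crosses each arc of $G_k$, and the receiver learns the identity of the sender. We write $B=\infty$ for unrestricted messages. A \emph{journey} is a path whose arcs are used in strictly increasing rounds.

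\begin{assumption}[Dynamic Diameter]\label{as:graph}
For all distinct $i,j\in\mL$, any $D$ consecutive rounds contain a journey from $j$ to $i$ through legitimate agents.
\end{assumption}

\subsection{Trust Observations and Attacks}
For each arc $(j,i)$ of $G_k$ with $i\in\mL$, agent $i$ obtains a trust bit $\alpha_{ij}[k]$.

\begin{assumption}[Trust Observations]\label{as:trust}
The collections of trust bits in different rounds are independent. For some $\gamma\in[1/n,1/8]$, we have $\E\,\alpha_{ij}[k]\ge\frac12+\gamma$ if $j\in\mL$, and $\E\,\alpha_{ij}[k]\le\frac12-\gamma$ otherwise.
\end{assumption}

An observation in $[0,1]$, as in~\cite{rp3}, becomes a bit with the same mean by tossing a coin. Our lower bounds use mutually independent bits with means exactly $\frac12\pm\gamma$, which satisfy the trust assumptions of~\cite{rp3}.

The \emph{view} of an agent consists of its cost function and the messages and trust bits it has received. An algorithm specifies each agent's next messages and its estimate as arbitrary functions of its identity, its view, and the parameters $n,D,\gamma,\mu,L,\mX$. In the lower bounds, agents may also know the entire graph sequence.

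One attacker controls all malicious agents. It knows the algorithm and the graphs, sees all views and messages, and has unlimited computation. Thus there are no secret keys or signatures. An attack is \emph{causal} if its messages in round $k$ do not depend on trust bits of later rounds. A \emph{clairvoyant} attack may depend on all trust bits. We write the proofs for deterministic algorithms. By averaging, the lower bounds also cover randomized algorithms whose seeds are visible to the attacker.

\subsection{Problem Definition}
Assumptions~\ref{as:cost}--\ref{as:trust} hold throughout. Our lower bounds use the average consensus problem
\begin{equation}\label{eq:avg}
\mX=[-1,1],\qquad f_i(x)=\tfrac12(x-u_i)^2,\qquad u_i\in\{-1,0,1\}.
\end{equation}

\begin{problem}\label{pr:time}
Determine $T^\star(B)$, the least $k$ for which some algorithm with $B$-bit messages achieves
\[
\Pr\Big[\max_{i\in\mL}|x_i[k]-x^*|<\tfrac12\Big]\ge\tfrac34
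\]
for every instance of~\eqref{eq:avg} with parameters $n,D,\gamma$ and every causal attack.
\end{problem}

\begin{problem}\label{pr:rate}
For general costs, obtain a geometric bound on $\E\max_{i\in\mL}\|x_i[k]-x^*\|$.
\end{problem}

\section{The Ladder Attack}
\subsection{Background}
Once all legitimate agents know $\mL$, they can solve~\eqref{eq:avg} exactly in $D$ further rounds. They ignore the other agents and flood their inputs, using $2n$ bits per message.

In~\cite{rp3,l4dc}, an agent classifies an in-neighbor by comparing the mean of its own observations with $\frac12$. If the same $D$ graphs repeat periodically, Hoeffding's inequality shows that all links are classified correctly, with probability at least $\frac34$, after $O(\gamma^{-2}\log n)$ windows. Periodic networks therefore need only $O(D\gamma^{-2}\log n)$ rounds. The following network replaces its relays before they can be classified.

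\subsection{Construction}
\begin{definition}[Ladder Network]\label{def:ladder}
Let $q\ge2$ and $h,R,K\ge1$ be integers with $2qhK\le n$ and $D\ge2h+3$. The agents are a \emph{root} $o$, disjoint \emph{blocks} $V_{t,a}$ of size $q$ for $t\in[K]$ and $a\in[h]$, and the remaining agents, called \emph{sources}. One source is the \emph{hub}.

The root and the sources are legitimate. Each block has exactly one legitimate agent. Their positions in $V_{t,1},\dots,V_{t,h}$ form a word $W_t\in[q]^h$. All sources have the same input $b\in\{-1,1\}$, and all other inputs are $0$.

In every round, the root transmits to all agents, and all agents transmit to the hub. Time is divided into $K$ \emph{periods}, each consisting of $R$ \emph{sweeps} of $\ell=\lfloor(D-1)/2\rfloor$ rounds. The first $h+1$ rounds of each sweep in period $t$ also contain, one step per round, all arcs of
\[
\text{hub}\to V_{t,h}\to V_{t,h-1}\to\dots\to V_{t,1}\to o.
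\]
After round $T_0=KR\ell$, the graph is complete.
\end{definition}

A message needs one round to reach the hub and waits at most $\ell-1$ rounds for a sweep. It then needs at most $\ell$ rounds to reach the root and one more to reach everyone. Hence Assumption~\ref{as:graph} holds. Note also that $\ell\ge D/3$.

There are at least $n/2-1$ sources and at most $n/4+1$ other legitimate agents, so $bx^*\ge\frac12$. To prove $T^\star>T_0$, it therefore suffices to give a distribution of instances and an attack such that
\begin{equation}\label{eq:goal}
\Pr\big[b\,x_o[k]\le0\big]\ge\tfrac38\qquad\text{for every }k\le T_0.
\end{equation}

The hub observes everyone in every round and soon knows $\mL$. The attack prevents it from informing the root. Each malicious relay behaves like a legitimate agent with an invented network behind it, so that $q^h$ accounts compete for the messages entering the root.

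We call the trust bits on arcs leaving the root the \emph{root bits}. The attacker draws such bits, with the same law, for malicious receivers too. All simulated copies of an identity use the same root bits. The \emph{public history} $H_t$ consists of the root's view and the root bits before period $t$. It determines the view of any copy of an agent in $V_{t,1},\dots,V_{t,h}$, because these agents have so far heard only the root. A \emph{base} for period $t$ consists of a sign $b$, words for all other periods, and views for the sources and for the agents selected by those words.

\begin{definition}[Tree System]\label{def:tree}
Fix $H_t$ and a base $Z_v$ for each $v\in[q]^h$. For each word $y$ of length $a\in[h]$, let \emph{node} $y$ be a copy of agent number $y_a$ of $V_{t,a}$, with input $0$. The empty word is the root. All nodes and all agents of all bases run the algorithm for period $t$, on the schedule of Definition~\ref{def:ladder}, with these connections.
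\begin{enumerate}
\item Every copy hears the root.
\item A node $y$ of length less than $h$ hears its $q$ children as the next block. The $qR$ trust bits it obtains about them are its \emph{node bits} $A_y$.
\item Leaf $v$ hears the hub of $Z_v$. This hub hears the root, the other agents of $Z_v$, and the nodes on the branch to $v$. It receives the zero string from every other identity.
\end{enumerate}
Apart from root bits, the trust bits in item 3 are drawn independently, as if the root, the branch to $v$, and the agents of $Z_v$ were the legitimate agents.
\end{definition}

Let $p_j$ be the law of $A_y$ when child $j$ is the only legitimate child of $y$.

\section{Analysis}
We first show that the attacker can realize the tree system. We then prove the lower bound and give a protocol that nearly attains it.

\subsection{Preliminary Results}
\begin{lemma}[Simulation]\label{lem:sim}
Let $Z_{W_t}$ be the true base. Suppose that at the start of period $t$ the attacker chooses all other bases, and the node bits off the branch to $W_t$, using only the past and its own randomness. There is a causal attack under which the legitimate agents evolve exactly as the root, the branch to $W_t$, and the agents of $Z_{W_t}$ in the tree system. Given $H_t$, all bases, and all node and root bits, the law of the tree system's run does not depend on $W_t$.
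\end{lemma}
\begin{proof}
Malicious agents send zero strings to the real hub. The attacker simulates the nodes off the true branch and the other bases. Their only inputs from real agents are the root's messages and the root bits, which the attacker sees. Their only messages to real agents go from an off-branch child to a node on the true branch. That child has the identity of a malicious agent, who sends the message. The last claim holds because Definition~\ref{def:tree} does not refer to $W_t$.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $w$ be a probability vector on $[q]$ and $\bar p=\sum_jw_jp_j$. If $A\sim p_j$, then
\[
\E\,\frac{p_j(A)}{\bar p(A)}\le w_j+(1-w_j)(1+40\gamma^2)^R.
\]
\end{lemma}
\begin{proof}
For $j'\ne j$, the product laws $p_j$ and $p_{j'}$ differ in $2R$ bits. Since $\gamma\le1/8$,
\[
\E\,\frac{p_j(A)}{p_{j'}(A)}=\Big(1+\frac{16\gamma^2}{1-4\gamma^2}\Big)^{2R}\le(1+40\gamma^2)^R.
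\]
The claim follows from the convexity inequality $1/\bar p\le\sum_{j'}w_{j'}/p_{j'}$.
\end{proof}

\subsection{A Lower Bound for Bounded Messages}
\begin{theorem}[Bounded Messages]\label{thm:short}
Let $B<\infty$, let $q\ge2$ be an integer, and set $h=\lceil12\log_q(nB)\rceil$. If $2qh\le n$ and $D\ge2h+3$, then
\[
T^\star(B)>\frac{nD}{1536\,qh\gamma^2}.
\]
\end{theorem}
\begin{proof}
Use the ladder network with $K=\lfloor n/(2qh)\rfloor$ and $R=\lfloor1/(64\gamma^2)\rfloor$. Then $T_0$ is at least the stated bound, and $(1+40\gamma^2)^R\le2$. Let $b,W_1,\dots,W_K$ be independent and uniform.

Any information that reaches the root can be broadcast to later relays and help more information through. To control this feedback, we compare the execution with an ideal process in which nothing from the bases gets through.

\emph{Step 1: the attack and the ideal process.}
In period $t$, the attacker draws the off-branch node bits independently from $\bar p=\frac1q\sum_jp_j$. It draws each base $Z_v$, $v\ne W_t$, independently from a law $\nu_t(\cdot\mid H_t,v)$ specified below.

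The state before period $t$ is $(H_t,W_t,Z)$, where $Z$ is the true base. The tree system defines a transition from this state to the next, which we call the real transition. Let $Y$ be the part added to the public history, and let $\Lambda_t(\cdot\mid H_t,W_t,Z)$ be its law. The ideal transition instead draws $Y$ from
\[
\bar\Lambda_t(\cdot\mid H_t,W_t)=\sum_z\nu_t(z\mid H_t,W_t)\,\Lambda_t(\cdot\mid H_t,W_t,z).
\]
It then draws the rest of the next state from the real transition conditioned on $Y$. If this value of $Y$ has real probability zero, it fills in the remaining views arbitrarily. Neither transition changes $b$ or the words. The distance between the two transitions is $\TV(\Lambda_t,\bar\Lambda_t)$.

Both processes have the same initial law. Recursively, define $\nu_t(\cdot\mid H,v)$ as the conditional law of $Z$ given $H_t=H$ and $W_t=v$ \emph{in the ideal process}, and arbitrarily if this event has probability zero. This definition uses only $\nu_1,\dots,\nu_{t-1}$.

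In the ideal process, $H_t$ is generated by fixed kernels from $W_1,\dots,W_{t-1}$. Thus $W_t$ is uniform given $H_t$, and $b$ is independent of $H_{K+1}$. Coupling the processes maximally in each period shows that the distance between their laws is at most
\begin{equation}\label{eq:hybrid}
\sum_{t=1}^K\E_{\rm ideal}\TV\big(\Lambda_t(\cdot\mid H_t,W_t,Z),\,\bar\Lambda_t(\cdot\mid H_t,W_t)\big).
\end{equation}

\emph{Step 2: the trust bits do not locate the true branch.}
Fix $t$ and $H_t$. Draw the rest of the state from the ideal law and apply one real transition. Write $W=W_t$, and let $A$ collect all node and root bits of the period. By the choice of $\nu_t$, the bases $(Z_v)_v$ are mutually independent and independent of $(W,A)$.

Given $W=v$, the node bits have law $p_{v_{a+1}}$ at node $v_{\le a}$ and law $\bar p$ elsewhere. Therefore
\[
\pi_A(v):=\Pr[W=v\mid A]=\prod_{a=0}^{h-1}\frac{p_{v_{a+1}}(A_{v_{\le a}})}{q\,\bar p(A_{v_{\le a}})}.
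\]
No further normalization is needed, because the factors at each node sum to one over its children. Lemma~\ref{lem:chi} and independence along the branch give
\begin{equation}\label{eq:collision}
\E\sum_v\pi_A(v)^2=\E\,\pi_A(W)\le\Big(\frac{2q-1}{q^2}\Big)^h\le q^{-h/3}.
\end{equation}

\emph{Step 3: the messages carry little about most bases.}
For a value $\mathbf a$ of $A$, let
\[
\tau_{\mathbf a}(v)=\E_{Z_v}\TV\big(\law(Y\mid A=\mathbf a,Z_v),\,\law(Y\mid A=\mathbf a)\big).
\]
Given $A$, the variable $Y$ is determined by the $qRB$ message bits entering the root. Pinsker's inequality, Jensen's inequality and the independence of the bases yield
\begin{equation}\label{eq:index}
\sum_v\tau_{\mathbf a}(v)^2\le\frac12\sum_vI(Z_v;Y\mid A=\mathbf a)
\le\frac12I\big((Z_v)_v;Y\mid A=\mathbf a\big)\le\frac{qRB}2.
\end{equation}

\emph{Step 4: combining the bounds.}
Given $H_t$, the $t$-th term of~\eqref{eq:hybrid} is $\E\TV(\law(Y\mid W,Z_W),\law(Y\mid W))$. Since $A$ is independent of $Z_W$ given $W$, conditioning both laws on $A$ cannot decrease this quantity. By Lemma~\ref{lem:sim} and Step 2, the pair $((Z_v)_v,Y)$ is independent of $W$ given $A$. The term is therefore at most
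\[
\E\sum_v\pi_A(v)\tau_A(v)\le\sqrt{q^{-h/3}\,qRB/2},
\]
by the Cauchy--Schwarz inequality, \eqref{eq:collision} and~\eqref{eq:index}. We have $K^2q\le n^2$, $R\le n^2/64$ and $q^{h/3}\ge(nB)^4$. Hence the sum~\eqref{eq:hybrid} is at most $1/8$.

For $k\le T_0$, the estimate $x_o[k]$ is a function of $H_{K+1}$. The event in~\eqref{eq:goal} thus has probability at least $1/2$ in the ideal process, and at least $3/8$ in the real one.
\end{proof}

\begin{corollary}\label{cor:short}
\
\begin{enumerate}
\item[(i)] Fix $a>0$. If $B\le n^a$, $D\ge24(a+1)\log_2n+5$ and $n$ is large, then $T^\star(B)=\Omega(nD/(\gamma^2\log n))$. This holds even with at most $n/4$ malicious agents.
\item[(ii)] If $102\le D\le\sqrt n/2$ and $B\le n^{D/100}$, then $T^\star(B)=\Omega(\sqrt n/\gamma^2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $q=2$. There are then $hK\le n/4$ malicious agents. For (ii), take $q=\lceil\sqrt n\rceil$. Then $h\le25+0.24D$, so $2h+3\le D$ and $2qh\le n$.
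\end{proof}

\begin{remark}[Strong Connectivity in Every Round]
A linear lower bound remains if every $G_k$ must induce a strongly connected graph on $\mL$. Take $q=2$, $R=1$, $D=2h+3$ and $K=\lfloor n/(8h)\rfloor$, assuming $8h\le n$. Then $n/16\le T_0\le n/4$. For each $k\le T_0$, replace a different source other than the hub by a legitimate agent $g_k$ with input $0$. Add the arcs $\text{hub}\to g_k\to o$ in round $k$ only. Every round is now strongly connected on $\mL$, and still $bx^*\ge\frac12$. Agent $g_k$ composes its message to the root before hearing the hub, so that message is determined by the root's earlier view and the root bits. Count the root's trust bit about $g_k$ among the root bits, and include $g_k$ in the bases. The proof then gives~\eqref{eq:goal} as before.
\end{remark}

\subsection{A Nearly Matching Protocol}
The following protocol passes unfinished tallies between agents that already trust one another. It selects tallies by sample size, because selecting by score would bias the evidence.

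\begin{protocol}[Vouching]\label{pro:vouch}
Fix an integer $m$. For every $j$, agent $i$ stores a record $(c_{ij},s_{ij})$ consisting of a count and a sum. Initially its own record is $(m,m)$ and the others are $(0,0)$. It trusts $j$ if $c_{ij}=m$ and $s_{ij}>m/2$. In round $k$, it broadcasts its records and does the following for each $j$ with $c_{ij}<m$.
\begin{enumerate}
\item Among its own record for $j$ and those received from agents it trusted at the start of the round, keep one of largest count. Break ties by the identity of the holder.
\item If $j$ is a current in-neighbor and the count is still below $m$, add $(1,\alpha_{ij}[k])$ to the record.
\end{enumerate}
\end{protocol}

\begin{theorem}[Learning with Short Messages]\label{thm:vouch}
Let $\delta\in(0,1)$ and $m=\lceil\ln(n^2/\delta)/(2\gamma^2)\rceil$. Protocol~\ref{pro:vouch} uses $2n\lceil\log_2(m+1)\rceil$ bits per message. With probability at least $1-\delta$, every legitimate agent trusts exactly $\mL$ after $nmD$ rounds, even under a clairvoyant attack.
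\end{theorem}
\begin{proof}
Consider a reference run in which $i$ trusts $j$ exactly when $c_{ij}=m$ and $j\in\mL$. In this run, the graphs and $\mL$ determine all counts and which observations enter each record. A record of count $m$ never changes, and an agent's record about itself is never copied. Thus, for $i\ne j$, a completed record sums $m$ fixed observations of $j$ from distinct rounds. By Hoeffding's inequality, all completed records give the correct verdict with probability at least $1-n^2e^{-2m\gamma^2}\ge1-\delta$. On this event, induction on the round shows that the actual run equals the reference run under every attack.

It remains to bound the duration of the reference run. Let $c_i[k]=(c_{ij})_{j\in\mL}$ after round $k$. These vectors are nondecreasing in $k$. Fix $k_0$, let $\phi=\min_{i\in\mL}\|c_i[k_0]\|_1$, and suppose $\phi<m|\mL|$. We claim that this minimum is larger after round $k_0+D$.

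Otherwise, some vector $c=c_i[k_0+D]$ has sum $\phi$ and an entry $c(j)<m$. Take a legitimate journey from $j$ to $i$ in these $D$ rounds, and follow it backward. Suppose it uses the arc $(v,w)$ in round $k$ and $c_w[k]=c$, which is true for its last arc. Minimality of $\phi$ gives $c_w[k-1]=c$. Agent $w$ heard $v$ without increasing its count for $v$, so $c(v)=m$. Hence $w$ trusted $v$, which implies $c_v[k-1]\le c$ entrywise. By minimality, $c_v[k']=c$ for all $k_0\le k'<k$, and the argument passes to the preceding arc. At the first arc we obtain $c(j)=m$, a contradiction.

The minimum therefore reaches $m|\mL|$ within $nm$ windows.
\end{proof}

Taking $\delta=1/4$ gives $T^\star(B)=O(nD\gamma^{-2}\log n)$ with $B=O(n\log n)$. In the range of Corollary~\ref{cor:short}(i), this answers Problem~\ref{pr:time} up to a factor $O(\log^2n)$ for all polynomial $B$ of at least this size.

\section{Optimization with Unbounded Messages}
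In this section, we show that the linear dependence on $n$ disappears when agents can forward every account they receive. We then bound what is possible with any message length.

\subsection{The Cross-Examination Protocol}
Divide time into disjoint windows. At the start of a window, each agent has an empty \emph{log}. In round $s\in[D]$ of the window, it broadcasts its log. For each in-neighbor $j$, it then appends the entry
\[
(s,\ j,\ \text{the trust bit about }j,\ \text{the log received from }j).
\]
A received string that is not a well-formed log for rounds before $s$ is replaced by the empty log. By the entries of a log we mean only its top-level entries. With one slot per round and sender, the log length satisfies $\lambda_s=\lambda_{s-1}+n(2+\lambda_{s-1})$, so $\lambda_s<2(n+1)^s$ bits.

An agent cannot tell which quoted logs are genuine. However, it can order the questions ``is $j$ legitimate?'' so that correct answers to earlier questions expose a genuine observation for the next one.

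\begin{definition}[Question Tree]\label{def:question}
At the end of a window, agent $i$ builds a binary decision tree. Initially only its own log is \emph{open}, and only $i$ counts as already asked about. At each node, it selects an entry of latest round among the entries of open logs whose sender has not been asked about. Ties are broken by the identities of the sender and the log's owner. The node asks whether this sender is legitimate, and its \emph{hint} is the trust bit of the entry. Answer $1$ opens the quoted log, and answer $0$ does not. If no entry is available, the remaining identities are asked about in increasing order, with hint $0$ and without opening logs.
\end{definition}

The leaves correspond bijectively to the subsets of $[n]$ containing $i$. We call the branch to $\mL$ the \emph{true branch}.

\begin{lemma}\label{lem:hints}
The order of questions on the true branch is determined by the graphs and $\mL$. Under a causal attack, each hint on this branch is correct with probability at least $\frac12+\gamma$, conditionally on all earlier windows.
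\end{lemma}
\begin{proof}
On the true branch, a log is opened only when a genuine log quotes it from a legitimate sender. By induction, all open logs are genuine. The rounds and senders of their entries are determined by the graphs. Hence the selected entries are fixed in advance, and their hints are genuine observations from the current window.

It remains to show that every legitimate $j\ne i$ is asked about through an entry, so that the final hints $0$ are correct. The rounds of the selected entries are nonincreasing, because a quoted log contains only earlier rounds. Take a legitimate journey $j=v_0,v_1,\dots,v_r=i$ in rounds $s_1<\dots<s_r$. We show by backward induction that $v_{a-1}$ is asked about through an entry of round at least $s_a$.

The log opened for $v_a$ contains the entry with round $s_a$ and sender $v_{a-1}$. This is clear for $a=r$, and follows from the induction hypothesis otherwise. If $v_{a-1}$ was asked about before this log was opened, its entry had round at least $s_{a+1}$, by monotonicity. If not, the entry of round $s_a$ stays available until $v_{a-1}$ is asked about, so the selected entry has round at least $s_a$.
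\end{proof}

The attacker may control the hints off the true branch. The next protocol normalizes separately at each node, so those hints have no effect on the new weight of $\mL$.

\begin{protocol}[Cross-Examination]\label{pro:cross}
Let $\epsilon=n^{-10}$. Agent $i$ keeps a distribution $\pi$ on the sets containing $i$, initially uniform. After each window it builds the question tree. For each node and answer, let $p$ be the conditional probability of that answer under $\pi$, given the preceding answers. Replace it by
\begin{equation}\label{eq:update}
p'=\tilde p\,\big(1+\gamma\xi(1-\tilde p)\big),\qquad\tilde p=(1-2\epsilon)p+\epsilon,
\end{equation}
where $\xi=1$ if the answer equals the hint and $\xi=-1$ otherwise. The two new values at each node are positive and sum to one. The new $\pi$ gives each leaf the product of these values along its branch. A \emph{run} lasts $\lceil100\gamma^{-2}\ln^2n\rceil$ windows and returns a set of largest probability.
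\end{protocol}

\begin{theorem}[Learning with Long Messages]\label{thm:cross}
Let $\delta\in(0,1)$ and $r=\lceil\ln(1/\delta)/\ln n\rceil$. Suppose each agent performs $2r-1$ successive runs of Protocol~\ref{pro:cross} and outputs its most frequent result. Under every causal attack, all legitimate agents output $\mL$ with probability at least $1-\delta$. This takes $O(D\gamma^{-2}\log n\,\log(n/\delta))$ rounds. In particular,
\[
T^\star(B)=O(D\gamma^{-2}\log^2n)\qquad\text{for }B\ge2(n+1)^D.
\]
\end{theorem}
\begin{proof}
Fix a legitimate agent and a window, and condition on all earlier windows. Let $\Phi=\ln(1/\pi(\mL))$. It equals the sum of $\ln(1/p)$ along the true branch. By Lemma~\ref{lem:hints}, the values $p$ on this branch are fixed by the conditioning, and each corresponding $\xi$ has mean at least $2\gamma$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, we obtain
\[
\E\ln(p'/\tilde p)\ge2\gamma^2(1-\tilde p)-\gamma^2(1-\tilde p)^2\ge\gamma^2(1-\tilde p).
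\]
Since $\tilde p\in[\epsilon,1]$, convexity gives
\[
\ln(1/\tilde p)\le\frac{1-\tilde p}{1-\epsilon}\ln(1/\epsilon)\le20(1-\tilde p)\ln n.
\]
Also $\tilde p\ge(1-\epsilon)p$, so $\ln(1/\tilde p)\le\ln(1/p)+2\epsilon$. Put $\kappa=\gamma^2/(20\ln n)$. Summing along the branch shows that the new value $\Phi'$ satisfies
\[
\E\,\Phi'\le(1-\kappa)\Phi+2n\epsilon.
\]
A run starts with $\Phi\le n$ and lasts at least $5\kappa^{-1}\ln n$ windows. Since $\gamma\ge1/n$, at its end
\[
\E\,\Phi\le n^{-4}+2n\epsilon/\kappa\le n^{-4}+40n^{-7}\ln n\le2n^{-4}.
\]
A wrong result requires $\Phi\ge\ln2$. By Markov's inequality, a run fails with probability at most $n^{-3}$, conditionally on the earlier runs. At least $r$ runs fail with probability at most $4^rn^{-3r}\le n^{-2r}$. A union bound over the agents gives failure probability at most $n^{-r}\le\delta$.
\end{proof}

For $102\le D\le n^{1/3}$ and large $n$, Corollary~\ref{cor:short}(ii) shows that this speed is impossible with $n^{D/100}$ bits. In this range, the message length needed for it is therefore $n^{\Theta(D)}$.

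\subsection{The Second Logarithm}
Periodic networks need $O(\gamma^{-2}\log n)$ windows, whereas Theorem~\ref{thm:cross} uses $O(\gamma^{-2}\log^2n)$. We now show that the difference is unavoidable when $D$ is polynomial in $n$.

\begin{theorem}[Arbitrary Messages]\label{thm:log}
If $D\ge7$, $\gamma\ge n^{-1/4}$ and $n$ is large, then
\[
T^\star(\infty)=\Omega\big(D\gamma^{-2}\log n\,\log\min\{D,n\}\big).
\]
\end{theorem}
\begin{proof}
Put $\beta=40\gamma^2$, and use the ladder network with $R=1$ and
\[
q=\lfloor n^{1/8}\rfloor,\qquad h=\min\Big\{q,\Big\lfloor\frac{D-3}2\Big\rfloor\Big\},\qquad
K=\Big\lfloor\frac{\ln q}{2\beta}\ln\frac{h+2}3\Big\rfloor.
\]
For large $n$, we have $q\ge16$, $K\ge1$ and $2qhK\le n$, and $T_0$ has the stated order.

\emph{The attack.}
Call the elements $\sigma\in[q]^h$ \emph{scenarios}. Choose independent uniform permutations $c_1,\dots,c_K$ of $[q]^h$ and independent uniform signs $b(\sigma)$. These choices may be revealed to everyone. The true scenario $S$ is uniform, and the instance has $W_t=c_t(S)$ and $b=b(S)$.

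The attacker maintains one execution for each scenario. In period $t$, the base of $\sigma$ is attached to leaf $c_t(\sigma)$ of the tree system. At the end of the period, that scenario retains the views of its base and of the nodes on its branch.

Let $\pi_t$ be the posterior of $S$ given all real and simulated trust bits before period $t$. Through $c_t$, it induces a law on leaves. Let $w(j\mid y)$ be the resulting probability of child $j$ given node $y$. The attacker draws the bits of each off-branch node $y$ independently from $\bar p_y=\sum_jw(j\mid y)p_j$. This is a causal attack by Lemma~\ref{lem:sim}.

Only the node bits have a law that depends on $S$. As in Step 2 of Theorem~\ref{thm:short}, with $v=c_t(\sigma)$,
\begin{equation}\label{eq:posterior}
\pi_{t+1}(\sigma)=\pi_t(\sigma)\prod_{a=0}^{h-1}\frac{p_{v_{a+1}}(A_{v_{\le a}})}{\bar p_{v_{\le a}}(A_{v_{\le a}})}.
\end{equation}
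In particular, $(S,\pi_t)$ is independent of $c_t$ and of the signs.

\emph{Growth of the posterior.}
Condition on $S$, $\pi_t$ and $c_t$, and write $z=\pi_t(S)$, $v=c_t(S)$ and $w_a=w(v_{a+1}\mid v_{\le a})$. The factors in~\eqref{eq:posterior} for $\sigma=S$ are independent. By Lemma~\ref{lem:chi}, factor $a$ has mean at most
\[
1+\beta(1-w_a)\le\min\{e^\beta,w_a^{-\beta}\}.
\]
Let $a_0=\min\{h,\lceil\log_q(1/z)\rceil\}$. Use the first bound for $a<a_0$ and the second for $a\ge a_0$. The product then has mean at most $e^{\beta a_0}(M/z)^\beta$, where $M$ is the total $\pi_t$-mass of the scenarios whose leaves begin with $v_{\le a_0}$.

Now average over $c_t$. Any other scenario shares this prefix with probability at most $q^{-a_0}$, and with probability zero if $a_0=h$. Hence $\E M\le2z$. Put $\eta=\beta/\ln q\le\frac12$. Since $\beta\le1$, Jensen's inequality gives
\[
\E[\pi_{t+1}(S)\mid S,\pi_t]\le z\,e^{\beta a_0}2^\beta\le e^{2\beta}z^{1-\eta}.
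\]
Let $g_t=-\log_q\E\,\pi_t(S)$, so that $g_1=h$. Another use of Jensen's inequality yields $g_{t+1}+2\ge(1-\eta)(g_t+2)$. Thus $g_{K+1}+2\ge e^{-2\eta K}(h+2)\ge3$, and
\[
\E\sum_\sigma\pi_{K+1}(\sigma)^2=\E\,\pi_{K+1}(S)\le1/q\le1/16.
\]

\emph{The root's error.}
Given the permutations and signs, the root's view through round $T_0$ is a function of the real and simulated trust bits. For $k\le T_0$, it follows that
\[
\Pr\big[b(S)x_o[k]>0\big]\le\frac12+\frac12\E\Big|\sum_\sigma\pi_{K+1}(\sigma)b(\sigma)\Big|
\le\frac12+\frac12\sqrt{\frac1{16}}=\frac58.
\]
The second inequality uses the independence of the signs from one another and from $\pi_{K+1}$. This proves~\eqref{eq:goal}.
\end{proof}

\subsection{Attackers with Foresight}
The per-link decisions of~\cite{rp3} do not depend on messages, so foresight cannot affect them. Theorem~\ref{thm:vouch} also tolerates foresight, whereas Theorem~\ref{thm:cross} assumes a causal attack. This assumption cannot be removed.

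\begin{theorem}[Clairvoyant Attacks]\label{thm:future}
Let $D\ge5$. If clairvoyant attacks are allowed in Problem~\ref{pr:time}, every algorithm needs $\Omega(nD/(\gamma^2\log n))$ rounds, whatever its message length.
\end{theorem}
\begin{proof}
Use the ladder network with $q=4$, $h=1$, $K=\lfloor n/8\rfloor$ and $R=\max\{1,\lfloor1/(1024\gamma^2\ln n)\rfloor\}$. Then $T_0$ is at least of the stated order. Let $b,W_1,\dots,W_K$ be independent and uniform. Let $A$ be all of the root's trust bits through round $T_0$, and let $N_{t,j}$ count the ones it observes for agent $j$ of $V_{t,1}$. Given $A$, the words $W_t$ are independent, with
\[
\Pr[W_t=j\mid A]\ \propto\ \Big(\frac{1+2\gamma}{1-2\gamma}\Big)^{2N_{t,j}}.
\]

Let $\mathcal G$ be the event that $|N_{t,j}-N_{t,j'}|\le1/(8\gamma)$ for all $t,j,j'$. It always holds if $R=1$. Otherwise, the means of the counts given the words differ by at most $2\gamma R\le1/(16\gamma)$. By Hoeffding's inequality, each count deviates from its mean by more than $1/(32\gamma)$ with probability at most $2n^{-2}$. Thus $\Pr[\mathcal G]\ge1-1/n$. On $\mathcal G$, the four posterior probabilities in any period differ by factors of at most $25/9<3$, so each is less than $\frac12$.

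The attacker reads $A$ in advance. On $\mathcal G$, for each $t$ it divides a circle into four arcs whose lengths are proportional to these probabilities. It picks a uniform point in arc $W_t$ and lets $W_t'$ be the arc containing the opposite point. Then $W_t'\ne W_t$ for every $t$, and the two instances $(W,b)$ and $(W',-b)$ are exchangeable given $A$.

From the first round, the attacker simulates all legitimate agents of $(W',-b)$ except the root. These copies listen to the real root and use freshly drawn trust bits. In period $t$, the malicious agent $W_t'$ sends the root the messages of its copy. All other malicious messages, in both the real and the simulated instance, are zero strings.

The law of the root's view is unchanged when the two instances are swapped. On $\mathcal G$, the sign $b$ is therefore uniform given that view. The probability in~\eqref{eq:goal} is at least $\frac12(1-1/n)\ge\frac38$.
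\end{proof}

\subsection{Convergence Results}
Finally, we address Problem~\ref{pr:rate}. As in~\cite{rp3}, agents may now exchange real vectors for the optimization itself.

\begin{corollary}[Expected Convergence Rate]\label{cor:rate}
There are an absolute constant $c>0$ and algorithms satisfying, for all $k$,
\[
\E\max_{i\in\mL}\|x_i[k]-x^*\|\le\Delta\big(ne^{-ck/\tau}+3e^{-\mu k/(8LD)}\big).
\]
Here $\tau=nD/\gamma^2$ with Protocol~\ref{pro:vouch}, under arbitrary attacks, and $\tau=D\gamma^{-2}\ln n$ with Protocol~\ref{pro:cross}, under causal attacks. In both cases, $x_i[k]\to x^*$ almost surely.
\end{corollary}
\begin{proof}
Use epochs of lengths $2,4,8,\dots$, and output the result of the last completed epoch, initially a fixed point of $\mX$. By Theorems~\ref{thm:vouch} and~\ref{thm:cross}, learning $\mL$ with error probability $\delta$ takes at most $C\tau\ln(n/\delta)$ rounds, for an absolute constant $C$. In an epoch of length $2e$, spend the first $e$ rounds learning $\mL$ with $\delta=n\exp(-e/(C\tau))$, skipping this step if $\delta\ge1$.

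In the remaining $e$ rounds, run projected gradient descent with step size $1/L$ from a common point. Each step floods the gradients of the trusted agents for $D$ rounds, with missing gradients treated as zero. If learning succeeded, each step contracts the error by $1-\mu/L$. In any case, the error is at most $\Delta$. For $k\ge2$, the last completed epoch has $e\ge k/8$, which gives the bound. For $k<2$, the bound is trivial. The expected errors are summable, so the errors tend to zero almost surely.
\end{proof}

In the range of Corollary~\ref{cor:short}(i), no algorithm with polynomial-length messages can guarantee an expected error of $n^{O(1)}\exp(-k/\tau)$ unless $\tau=\Omega(nD/(\gamma^2\log^2n))$. Indeed, by~\eqref{eq:goal}, its worst-case expected error at round $T_0$ is at least $3/16$.

\section{Conclusion}
We studied how far fast trust-based optimization extends from fixed to time-varying directed graphs. Geometric convergence in expectation survives, but the logarithmic learning time does not. With polynomial-length messages and a dynamic diameter above a suitable multiple of $\log n$, the worst case takes $nD/\gamma^2$ rounds up to logarithmic factors. Against causal attacks, messages of $n^{O(D)}$ bits reduce this to $O(D\gamma^{-2}\log^2n)$ rounds.

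Two logarithmic gaps remain: a factor $\log^2n$ for short messages, and a factor $\log n/\log D$ for long messages when $D$ is small. Our lower bounds use adversarial graph sequences with a high-degree root and hub, and an attacker from whom nothing is secret. They do not exclude faster practical protocols under random mobility or with digital signatures.

\end{document}
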